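# The Price of One Pass for Sparse Attention Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Addanki, Li, Song and Yang gave a streaming algorithm that computes sparse approximations to the columns of the attention output. It reads the keys before the queries, so on self-attention it takes two passes. We determine what the second pass is worth.

Consider $n$ tokens of dimension $d=O(\log n)$ with entries bounded by $B$, where $\min\{d,B^2\}=o(\log n)$, and put $\Lambda=(1+B^2/d)^{(d-1)/2}$. We ask for $k$-sparse columns whose $\ell_2$ error is within a factor $1+\epsilon$ of the best possible, plus $1/\mathrm{poly}(n)$. Up to factors $n^{o(1)}$, the optimal space is
$$\min\{n,\ k\,\epsilon^{-d/(d+2)}\Lambda^2\}\ \text{ with one pass,}\qquad \min\{n,\ k+\Lambda\}\ \text{ with two passes.}$$
The algorithms are deterministic, and the lower bounds hold against randomized algorithms. For constant $k$ and $\epsilon$, the second pass is therefore unnecessary in the regime of the polynomial method. Beyond that regime, giving it up squares the memory.

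## 1 Introduction

The context of a language model can be much longer than the memory available to process it. This has motivated the study of attention as a streaming problem, where tokens are read in order and most of them must be forgotten. We consider a single unmasked head.

**Definition 1.1** (Attention, in the normalization of [AS23]). For $Q,K,V\in\mathbb R^{n\times d}$, let $A=\exp(QK^\top/d)$ entrywise and $D=\mathrm{diag}(A\mathbf 1_n)$. The attention output is $Y=D^{-1}AV$.

The matrix $Y$ itself does not fit in sublinear space. Addanki, Li, Song and Yang [ALSY23] therefore proposed to recover a sparse approximation of each column. Write $\mathrm{tail}_k(y)$ for the $\ell_2$ distance from $y$ to the nearest vector with at most $k$ nonzero entries. For small entries and $\|V\|\le 1/\sqrt n$, they obtain $O(k)$-sparse columns with error $(1+\epsilon_1)\mathrm{tail}_k+\epsilon_2$, in space $(k/\epsilon_1+\epsilon_2^{-2})n^{o(1)}$.

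Their algorithm divides each query's features by the normalizer $D_{i,i}$ before sketching them, and $D_{i,i}$ depends on all the keys. In self-attention a token delivers its query and its key together, and they note that their method then needs two passes. An algorithm with only one pass has to compress the queries before it knows which of them will have large outputs. This leads to our question.

> *How much memory does it cost to read the queries before the keys that they attend to?*

**Definition 1.2** (Streaming sparse self-attention). Let $1\le k\le n$, $\epsilon\in[0,1]$, $1\le B\le\mathrm{poly}(n)$, and $\delta=n^{-C}$ for a constant $C\ge3$. The rows $(Q_{i,*},K_{i,*},V_{i,*})$ arrive for $i=1,\dots,n$. Their entries have $O(\log n)$ bits, with $\|Q\|_\infty,\|K\|_\infty\le B$ and $\|V\|_\infty\le1$. After its last pass, the algorithm must output from its memory a matrix $T$ with $k$-sparse columns such that, with probability at least $2/3$,
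$$\|T_{*,a}-Y_{*,a}\|_2\le(1+\epsilon)\,\mathrm{tail}_k(Y_{*,a})+\delta\qquad\text{for all }a\in[d].$$

This model includes $(Q,K,V)=(XW_Q,XW_K,XW_V)$ with $X$ streamed by rows. Conversely, every stream has this form with $X$ of width $3d$.

There is a reason to insist on a very small additive error. If $\|V\|\le1/\sqrt n$, then every entry of $Y$ is at most $1/\sqrt n$ in absolute value. So $T=0$ already meets the guarantee of [ALSY23] when $\epsilon_2\ge\sqrt{k/n}$, and for smaller $\epsilon_2$ their space bound exceeds $n/k$.

### 1.1 Our Result

We work in the regime
$$d=O(\log n),\qquad \min\{d,B^2\}=o(\log n).\tag{1}$$
It contains the bounded-entry regime $B=o(\sqrt{\log n})$ of [AS23]. It also contains the long-context regime $2^d=n^{o(1)}$ with arbitrary $B$.

**Theorem 1.3** (Main result, informal version of Theorems 4.1 and 4.5). *Assume (1) and let $\Lambda=(1+B^2/d)^{(d-1)/2}$. Up to factors $n^{o(1)}$, the space complexity of Definition 1.2 is as follows.*

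- *With one pass and $\epsilon>0$, it is $\min\{n,\ k\epsilon^{-d/(d+2)}\Lambda^2\}$.*
- *With two passes it is $\min\{n,\ k+\Lambda\}$, even for $\epsilon=0$. Allowing $n^{o(1)}$ passes does not reduce it.*
- *With one pass, $2k$-sparse columns and $d=o(\log n/\log\log n)$, it is $\min\{n,\ k\Lambda^2\}$, even for $\epsilon=0$.*

For bounded entries we have $\Lambda=n^{o(1)}$, so one pass and $(k/\epsilon)n^{o(1)}$ bits suffice. Compared with [ALSY23], this removes the second pass, the term $\epsilon_2^{-2}$, the spectral assumption on $V$ and the randomness. It also reduces the output sparsity to $k$.

For larger entries, the second pass decides whether polynomial savings are possible at all. Take $k=\epsilon=1$, and either $(d,B)=(3,n^{1/4})$ or $(d,B)=(\lceil\log n/\log\log n\rceil,\log n)$. Two passes then use $n^{1/2+o(1)}$ bits, while one pass needs $n^{1-o(1)}$.

The one-pass algorithm selects a set of rows by looking at $Q$ alone. This set supports a near-optimal sparse approximation for *every* admissible $K$ and $V$.

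The square has a geometric explanation. In fixed dimension, keys that have not yet arrived can distinguish query directions at angle about $1/B^2$. Keys that have already arrived form a fixed convex hull, whose relevant part splits into only about $B^{d-1}$ pieces. The exponent $d/(d+2)$ comes from a separate fact: every finite subset of $\mathbb R^d$ has a $(1+\eta)$-norming subset of size $O(\eta^{-d/2})$ for polynomials of bounded degree.

Section 2 reviews earlier work and Section 3 develops the tools. Section 4 gives the algorithm, the lower bounds and an extension to cross-attention. Section 5 concludes.

## 2 Related Work

Three lines of research bear on this paper.

**Attention Theory.** Alman and Song [AS23] used the polynomial method to approximate bounded-entry attention in almost linear time. For large entries in fixed dimension, Gupta, Huang, Saha, Xu and Ye [GHS+26] discard the keys outside a logarithmic window below the top score and expand the rest in polynomials. Huang and Chen [HC26] obtain faster algorithms by grouping queries by dyadic scale and covering the significant pairs by blocks. We use both the window and the dyadic grouping. These papers study running time with the whole input stored.

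**Streaming Algorithms.** The closest work is [ALSY23], which introduced our problem and applied the sparse recovery sketch of [NS19]. Later work concentrates on compressing keys and values [HO25, KSH+25, LAK26, CFI+26a, CFI+26b]. In particular, Chen et al. [CFI+26a] combine moments, discrepancy and recentered clusters to get nearly tight bounds in polylogarithmic dimension. Their bound for large entries is exponential in $B^2$. In these models a query is answered when it is presented, so queries never need to be stored.

LevAttention [KBKW24] uses leverage scores to find a universal set of keys containing the heavy entries of polynomial attention. Our set consists of queries, and it captures the large entries of the normalized softmax output. Arora et al. [ATS+24] relate input order and rereading in recurrent models to set disjointness. For linear sketches of general vectors, Price and Woodruff [PW11] showed that the dependence on $\epsilon$ changes when the output must be exactly $k$-sparse. Theorem 1.3 shows a similar change, with different exponents.

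**Coresets and Norming Sets.** We build on $\epsilon$-kernels [AHV04], peeling [AHY08], merge-and-reduce [BS80] and barycentric spanners [AK08]. Coresets for top-$k$ norms with large distortion appear in [WY23]. Sharpening a norming set by taking powers of the polynomial is a known device [BBCL12, AP21]. For fixed dimension and degree it gives about $\eta^{-d}$ points on an arbitrary set, which Lemma 3.6 improves to $\eta^{-d/2}$. The packing arguments in Lemmas 3.3 and 3.6 adapt Dudley's approximation of convex bodies [Dud74].

## 3 Preliminary

**Notations.** We assume (1) throughout this section, and $n$ is large. We write $|x|$ for the Euclidean norm. A factor $n^{o(1)}$ is one that can be made at most $n^\gamma$ for every fixed $\gamma>0$.

Put $q_i=Q_{i,*}/\sqrt d$ and $\kappa_j=K_{j,*}/\sqrt d$, so that $|q_i|,|\kappa_j|\le B$. For a column of $V$ with entries $v_j$, define
$$y(q)=\frac{\sum_jv_je^{\langle q,\kappa_j\rangle}}{\sum_je^{\langle q,\kappa_j\rangle}}.$$
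The corresponding column of $Y$ is $y=(y(q_i))_{i\in[n]}$. We describe everything for one column. Treating all columns costs a factor $d$.

Let $\rho=B^2/d$ and $\xi=\delta/(5\sqrt n)$. Fix $L=\Theta(\log n)$ with $L\ge4d$ and $ne^{-L/2}\le\xi/100$. Let $t(g)=\binom{d+g}{d}$ be the number of monomials of degree at most $g$. If $d,g=O(\log n)$ and one of them is $o(\log n)$, then $t(g)=n^{o(1)}$. If $d=o(\log n)$, then $2^{O(d)}$ and $(L/d)^d$ are also $n^{o(1)}$.

We use two standard volume bounds.

- In any norm on $\mathbb R^d$, a ball of radius $r$ contains at most $(1+2r)^d$ points that are $1$-separated.
- For $0<\theta\le1$, the unit sphere has a $\theta/2$-separated $\theta$-net of size $2^{O(d)}\theta^{-(d-1)}$. It can be built greedily from a fine grid.

Space includes working memory. Exponentials and geometric tests are evaluated to $\mathrm{polylog}(n)$ bits, and we suppress the resulting negligible errors.

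### 3.1 Polynomial Method

**Lemma 3.1** (Taylor approximation). *Let $0<R=O(\log n)$. There is $g=O(\log n)$ such that the degree-$g$ Taylor polynomial $\exp_g$ satisfies $|\exp_g(x)-e^x|\le e^{-L}e^x$ for $|x|\le R$. If $R=o(\log n)$, one can take $g=o(\log n)$.*

*Proof.* The relative error is at most $e^{2R}(eR/(g+1))^{g+1}$. Take $g=\lceil10R+L\rceil$ in general, and $g=\lceil L/\sqrt{\ln(L/R)}\rceil$ when $R=o(L)$. ∎

The next lemma partitions the queries, without knowledge of the keys, into cells on which $y$ is simple.

**Lemma 3.2** (Query cells). *Let $1/n\le\ell\le\min\{d,B^2\}$. The ball $|q|\le B$ has an explicit partition into*
$$N_\ell\le2^{O(d)}(d/\ell)^d\Lambda^2\log^2n$$
*cells, with $N_\ell=1$ if $\ell=B^2$. For all $K,V$, the following hold on each cell.*

- *Part 1. We have $|y-f/Z|\le\xi$, where $Z$ is a function with values in $[e^{-3\ell},e^{3\ell}]$ and $f$ is a polynomial of the degree given by Lemma 3.1 for $R=3\ell$.*
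- *Part 2. If $\ell\le1/12$, then $|y-f|\le\xi$ for a polynomial $f$ of degree at most $\lceil L/\ln(1/(6\ell))\rceil$.*

*Proof.* One cell is the ball $|q|\le\ell/B$, with reference point $q_0=0$. For any other $q$, round $|q|$ down to a radius $r=(\ell/B)(1+\ell/L)^i$. Round $q/|q|$ to a point $u$ of an $(\ell/B^2)$-net. The pair $(r,u)$ names the cell, and its reference point is $q_0=ru$.

There are $O((L/\ell)\log n)$ radii and $2^{O(d)}(B^2/\ell)^{d-1}$ directions, which gives the bound on $N_\ell$. Every point of a cell can be written as
$$q=\lambda q_0+\Delta,\qquad1\le\lambda\le1+\ell/L,\qquad|\Delta|\le\ell/B.$$

Let $\kappa^*$ be a key maximizing $\langle q_0,\cdot\rangle$. Define $a_j=\langle q_0,\kappa^*-\kappa_j\rangle\ge0$ and
$$x_j(q)=\langle q-q_0,\kappa_j-\kappa^*\rangle=-(\lambda-1)a_j+\langle\Delta,\kappa_j-\kappa^*\rangle.$$
The weight of key $j$ relative to $\kappa^*$ is $e^{-a_j+x_j(q)}$. If $a_j>L$, this is at most $e^{-L+2\ell}\le e^{-L/2}$. Dropping all such keys changes $y(q)$ by at most $2ne^{-L/2}\le\xi/50$.

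The remaining keys satisfy $|x_j(q)|\le3\ell$. Let $\pi_j\propto e^{-a_j}$ be the probability distribution on them, and put
$$F(\zeta)=\frac{\sum_j\pi_jv_je^{\zeta x_j(q)}}{\sum_j\pi_je^{\zeta x_j(q)}}.$$
We have shown that $|y(q)-F(1)|\le\xi/50$.

**Proof of Part 1.** Take $Z=\sum_j\pi_je^{x_j(q)}$ and $f=\sum_j\pi_jv_j\exp_g(x_j(q))$. Then $|F(1)-f/Z|\le e^{-L}$.

**Proof of Part 2.** For complex $|\zeta|\le1/(6\ell)$ we have $|e^{\zeta x_j(q)}-1|\le\sqrt e-1<0.65$. So $F$ is analytic on this disk and $|F|<5$ there. By Cauchy's estimate, its $m$-th Taylor coefficient is at most $5(6\ell)^m$ in absolute value. That coefficient is a homogeneous polynomial of degree $m$ in $q-q_0$. Truncating the series for $F(1)$ at the stated degree $g$ leaves an error of at most $5(6\ell)^g\le5e^{-L}$. ∎

### 3.2 Sketching the Keys

**Lemma 3.3** (Key sketch). *One deterministic pass over the pairs $(\kappa_j,v_j)$, using $\Lambda n^{o(1)}$ bits, builds a data structure that returns $\widehat y(q)$ with $|\widehat y(q)-y(q)|\le\xi$ for every $|q|\le B$.*

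*Proof.* A *cluster* with center $c$ stores the sums, over its members, of all monomials of degree at most $g$ in $\kappa_j-c$. It stores them both unweighted and weighted by $v_j$. Suppose $|\langle q,\kappa_j-c\rangle|\le R$ for all members. By Lemma 3.1, these sums give the cluster's contribution to the numerator and denominator of $y(q)$, with relative error $e^{-L}$ in each weight.

One cluster centered at $0$ and containing all keys handles $|q|\le L/B$, with $R=\min\{L,B^2\}$. This finishes the proof if $B^2\le L$. Otherwise $d=o(\log n)$. For each of the $O(\log n)$ scales $r=2^iL/B\le B$ with $i\ge0$, we handle $r\le|q|\le2r$ as follows.

Put $\theta=\sqrt{L/(Br)}\in[\sqrt L/B,1]$, and let $U$ be a $\theta/2$-separated $\theta$-net of the unit sphere. Keep a list of clusters for each $u\in U$. In every list, an arriving key $\kappa$ joins one cluster $(u,c)$ satisfying
$$|\kappa-c|\le B\theta\quad\text{and}\quad|\langle u,\kappa-c\rangle|\le B\theta^2.\tag2$$
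If the list has no such cluster, the key opens one with center $\kappa$. Then, as long as two clusters $(u,c)$ and $(u',c')$ satisfy
$$\langle u,c'-c\rangle>\theta|c'-c|+3B\theta^2,\tag3$$
we delete $(u,c)$.

**Proof of accuracy.** Given $q$, use the list of a point $u$ within distance $\theta$ of $q/|q|$. By (2), each member $\kappa$ of a cluster $(u,c)$ satisfies $|\langle q,\kappa-c\rangle|\le2|q|B\theta^2\le4L$. So $R=4L$ suffices.

If that cluster was deleted, then (3) gives a key $c'$ with
$$\langle q,c'-\kappa\rangle\ge|q|(3B\theta^2-2B\theta^2)\ge L.$$
Thus each lost key carries at most an $e^{-L}$ fraction of the denominator. Both the numerator and the denominator are computed to within $(n+1)e^{-L}$ times the true denominator, so their ratio has error at most $\xi$.

**Proof of size.** Map each surviving cluster $(u,c)$ to the point $w=c+\tau u$ with $|w|=2B$ and $\tau\in[B,3B]$. For two survivors,
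$$\begin{aligned}|w-w'|^2&=|c-c'|^2+|\tau u-\tau'u'|^2+2\tau\langle u,c-c'\rangle+2\tau'\langle u',c'-c\rangle\\&\ge|c-c'|^2+B^2|u-u'|^2-12B(\theta|c-c'|+3B\theta^2)\\&=(|c-c'|-6B\theta)^2+B^2|u-u'|^2-72B^2\theta^2.\end{aligned}$$
The second step uses $|\tau u-\tau'u'|^2\ge\tau\tau'|u-u'|^2$ and the failure of (3) in both directions. Hence $|w-w'|\le3B\theta$ implies $|c-c'|\le15B\theta$ and $|u-u'|\le9\theta$.

Cover the sphere of radius $2B$ by $2^{O(d)}\theta^{-(d-1)}$ sets of diameter $3B\theta$. The clusters mapped into one set use only $2^{O(d)}$ directions $u$. Fix one such direction and consider the norm
$$\max\{|x|/(B\theta),\ |\langle u,x\rangle|/(B\theta^2)\}.$$
In this norm the centers are $1$-separated, by the rule for opening clusters. They are within distance $18$ of one another, by the bound $15B\theta$ and the failure of (3). So there are at most $37^d$ of them.

The number of survivors is therefore at most $2^{O(d)}(B/\sqrt L)^{d-1}\le2^{O(d)}\Lambda$. An insertion temporarily adds at most $|U|$ clusters, and each cluster takes $n^{o(1)}$ bits. ∎

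### 3.3 Norming Sets

We use the $C^2$ case of the Yomdin–Gromov algebraic lemma.

**Lemma 3.4** ([Yom87, Gro87]; see [BN21]). *Let $\mathcal Z\subseteq[-2,2]^m$ be a semialgebraic set of dimension at most $d$, described by at most $\beta$ polynomials of degree at most $\beta$. Then $\mathcal Z$ is covered by the images of $O_{m,d,\beta}(1)$ maps $\psi:(0,1)^d\to\mathbb R^m$ of class $C^2$ whose first and second partial derivatives are bounded by an absolute constant.*

**Definition 3.5.** Let $P\subset\mathbb R^d$ be a finite multiset. A subset $S\subseteq P$ is *$\alpha$-norming for degree $g$* if $\max_P|f|\le\alpha\max_S|f|$ for all polynomials $f$ of degree at most $g$.

**Lemma 3.6.** *For every $P$, $g\ge1$ and $\eta\in(0,1/2]$, one can compute a norming subset for degree $g$ with any of the following parameters.*

- *Part 1. Factor $2t(g)$ and size at most $t(g)$.*
- *Part 2. Factor $1+\eta$ and size $(dg/\eta)^{O(d)}$.*
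- *Part 3. Factor $1+\eta$ and size $O_{d,g}(\eta^{-d/2})$.*

*Beyond storing $P$ and $S$, Parts 1 and 2 use space polynomial in $\log n$ and the size bound. Part 3 uses polylogarithmic extra space for fixed $d,g$ and $\eta\ge1/\mathrm{poly}(n)$.*

*Proof.* **Proof of Part 1.** Map each point to its vector of monomials, and choose points $b_1,\dots,b_m\in P$ whose vectors form a basis of the span. While some point has a coefficient larger than $2$ in absolute value, swap it into the basis at that position. Each swap at least doubles the volume of the basis, so the process stops. This is the barycentric spanner of [AK08].

The final coefficients are linear functions of the monomial vector. They therefore extend to polynomials $\phi_1,\dots,\phi_m$ of degree at most $g$, and
$$f(p)=\sum_{a=1}^mf(b_a)\phi_a(p),\qquad|\phi_a(p)|\le2\tag4$$
for all $p\in P$ and $\deg f\le g$. Since $m\le t(g)$, the claim follows.

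**Proof of Part 2.** Apply Part 1 in degree $rg$ to the powers $f^r$. The factor becomes $(2t(rg))^{1/r}$. Since $t(rg)\le(rg+1)^d$, some $r=\mathrm{poly}(d,g,1/\eta)$ suffices.

**Proof of Part 3.** Start with $S=\emptyset$. While some $f$ has $\max_P|f|>(1+\eta)\max_S|f|$, add to $S$ a point that maximizes $|f|$ over all of $P$. The test amounts to one linear program in $t(g)$ variables for each point of $P$.

Let $p_1,p_2,\dots$ be the chosen points. After scaling, their witnesses satisfy
$$f_i(p_i)=1,\qquad|f_i|\le1\text{ on }P,\qquad f_i(p_j)\le1-\eta/2\quad\text{for }j<i.$$

Let $\phi=(\phi_1,\dots,\phi_m)$ be the map in (4). The set $\phi(\mathbb R^d)\cap[-2,2]^m$ contains $\phi(P)$ and has dimension at most $d$. By quantifier elimination it is semialgebraic, with complexity bounded in terms of $d$ and $g$. By Lemma 3.4, it suffices to count the indices $i$ for which $\phi(p_i)=\psi(z_i)$ lies in the image of one map $\psi$.

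For these indices define $F_i=\sum_af_i(b_a)\psi_a$. By (4), $F_i(z_j)=f_i(p_j)$. The gradient and Hessian of $F_i$ have norm at most some $H=O_{d,g}(1)$, with $H\ge1$. Take $j<i$ and put $\Delta=z_i-z_j$, which is nonzero. Taylor's theorem gives
$$\langle\nabla F_i(z_i),\Delta\rangle\ge\frac\eta2-\frac H2|\Delta|^2,\qquad\langle\nabla F_j(z_j),\Delta\rangle\le\frac H2|\Delta|^2.$$
The first inequality uses $F_i(z_j)\le F_i(z_i)-\eta/2$, and the second uses $F_j(z_i)\le F_j(z_j)$. With $w_i=\nabla F_i(z_i)+2Hz_i$ we obtain
$$\langle w_i-w_j,\Delta\rangle\ge\eta/2+H|\Delta|^2\ge\sqrt{2\eta H}\,|\Delta|.$$
So the points $w_i$ are $\sqrt{2\eta H}$-separated in a ball of radius $H(1+2\sqrt d)$ in $\mathbb R^d$. There are $O_{d,g}(\eta^{-d/2})$ of them. ∎

### 3.4 Sparse Recovery

**Definition 3.7** (Guard). A subset $S\subseteq P$ is an *$(s,\alpha)$-guard* for a function $f$ on $P$ if, for every $p\in P\setminus S$, at least $s$ elements $p'\in S$ satisfy $|f(p)|\le\alpha|f(p')|$.

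A superset of a guard is a guard, and guards of disjoint sets unite to a guard of their union.

Guards also compose: an $(s,\alpha')$-guard $S'$ of an $(s,\alpha)$-guard $S$ is an $(s,\alpha\alpha')$-guard. Indeed, for $p\notin S$, either all $s$ witnesses of $p$ lie in $S'$, or one of them does not and has $s$ witnesses of its own in $S'$.

**Lemma 3.8** (Streaming guards). *Suppose $\alpha$-norming subsets of size at most $N$ can be computed for degree $g$. Let $s,h\ge1$ be integers. One pass over at most $n$ points, storing $O(hn^{1/h}sN)$ of them, yields a set that is an $(s,\alpha^h)$-guard for every polynomial of degree at most $g$.*

*Proof.* From a stored set, remove a norming subset $s$ times in succession. The removed points form an $(s,\alpha)$-guard of size at most $sN$, because each round supplies a witness for every point that remains.

Keep buffers at levels $0,\dots,h$, and insert each arriving point at level $0$ as a singleton. When a level below $h$ holds $\lceil n^{1/h}\rceil$ sets, replace their union by its guard and move that guard up one level. Level $h$ receives at most one set. Each point passes through at most $h$ reductions, so the union of the buffers has the claimed property. ∎

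For $x\in\mathbb R^n$ and $S\subseteq[n]$, let $\mathrm{err}_{m,S}(x)$ be the distance from $x$ to the $m$-sparse vectors supported in $S$. Like $\mathrm{tail}_k$, it is $1$-Lipschitz in $x$.

**Lemma 3.9.** *Let $x\in\mathbb R^n$, viewed as a function on $[n]$, and let $S\subseteq[n]$.*

- *Part 1. If $S$ is a $(k+\lceil k\alpha^2/\epsilon\rceil,\alpha)$-guard, then $\mathrm{err}_{k,S}(x)\le(1+\epsilon)\mathrm{tail}_k(x)$.*
- *Part 2. The same holds if $S$ is both a $(k,1+\eta)$-guard and a $(k+\lceil8\eta k/\epsilon\rceil,2)$-guard.*
- *Part 3. If $S$ is a $(2k,\sqrt2)$-guard, then $\mathrm{err}_{2k,S}(x)\le\mathrm{tail}_k(x)$.*

*Proof.* We may assume $S\ne[n]$. Let $\mu=\max_{i\notin S}|x_i|$. Let $I$ index $k$ entries of largest magnitude, and put $j=|I\setminus S|$. Keeping only the entries in $I\cap S$ gives squared error at most $\mathrm{tail}_k(x)^2+j\mu^2$. Also, if $S$ is a $(k+s,\alpha)$-guard, then
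$$\mathrm{tail}_k(x)^2\ge s\mu^2/\alpha^2.\tag5$$

**Proof of Part 1.** By (5), $j\mu^2\le k\mu^2\le\epsilon\,\mathrm{tail}_k(x)^2$.

**Proof of Part 2.** Since $|I\cap S|=k-j$, the first guard gives $j$ entries of $S\setminus I$ of magnitude at least $\mu/(1+\eta)$. Adding them to the support reduces the excess squared error to at most $j\mu^2(1-(1+\eta)^{-2})\le2\eta k\mu^2$. By (5) for the second guard, this is at most $\epsilon\,\mathrm{tail}_k(x)^2$.

**Proof of Part 3.** At least $k+j\ge2j$ entries of $S\setminus I$ have square at least $\mu^2/2$. Adding $2j$ of them cancels the excess, and the support then has size $k+j\le2k$. ∎

### 3.5 Communication Complexity

**Lemma 3.10.** *Each of the following tasks needs $\Omega(m)$ bits of communication, even with shared randomness.*

- *Index [KNR99]. Alice holds $m$ uniform bits and sends one message. Bob holds a uniform index and must guess that bit with probability at least $0.65$.*
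- *Disjointness [Raz92]. Alice and Bob hold subsets of $[m]$ with at most one common element. Using any number of rounds, they must decide with probability at least $2/3$ whether the sets intersect.*

## 4 Analysis

**Algorithm 1** (One-pass sparse self-attention).

1. Fix the cells of Lemma 3.2. Start the procedure of Lemma 3.8 in every cell, and start the key sketch of Lemma 3.3.
2. For $i=1,\dots,n$, insert $(\kappa_i,v_i)$ into the key sketch. Insert $q_i$, labeled by $i$, into the guard of its cell.
3. Let $S$ be the set of labels stored at the end. Compute $\widehat y(q_i)$ for all $i\in S$.
4. Output the $k$ estimates of largest magnitude, at their positions. If $2k$-sparse output is allowed, output $2k$ of them.

**Theorem 4.1** (Upper bounds in Theorem 1.3). *Assume (1). The problem of Definition 1.2 has deterministic algorithms with the following parameters.*

- *Part 1. One pass and $\min\{n,k\epsilon^{-d/(d+2)}\Lambda^2\}\,n^{o(1)}$ bits, for $\epsilon>0$.*
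- *Part 2. Two passes and $\min\{n,k+\Lambda\}\,n^{o(1)}$ bits, for $\epsilon=0$.*
- *Part 3. One pass and $\min\{n,k\Lambda^2\}\,n^{o(1)}$ bits, for $\epsilon=0$ and $2k$-sparse columns, provided $d=o(\log n/\log\log n)$.*

*Proof.* Storing the input takes $n^{1+o(1)}$ bits, so we only need the second term of each minimum. In Part 1 we may therefore assume $\epsilon\ge n^{-3}$. We run Algorithm 1 in one of three settings.

**Setting A (Part 1, large $d$).** Take $\ell=\min\{d,B^2\}=o(\log n)$ and the degree $g=o(\log n)$ from Part 1 of Lemma 3.2. Use Part 1 of Lemma 3.6, with
$$h=\Big\lceil\sqrt{\ln n/\ln(2t(g))}\Big\rceil,\qquad\alpha=e^{6\ell}(2t(g))^h,\qquad s=k+\lceil k\alpha^2/\epsilon\rceil.$$

**Setting B (Part 1, fixed $d$).** Take $\ell=n^{-\gamma}$ for a small constant $\gamma>0$. Part 2 of Lemma 3.2 then gives a constant degree $g=O(1/\gamma)$. Put $h=\lceil\log_2n\rceil$ and $\eta=\epsilon^{2/(d+2)}$. Using Part 3 of Lemma 3.6, keep two guards in each cell:

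- one with $s=k$ and norming factor $1+\eta/(2h)$;
- one with $s=k+\lceil8\eta k/\epsilon\rceil$ and norming factor $1+1/(2h)$.

**Setting C (Part 3).** Take $\ell=1/12$ and the degree $g=O(\log n)$ from Part 2 of Lemma 3.2. Use Part 2 of Lemma 3.6, with $h=\lceil\log_2n\rceil$, $s=2k$ and norming factor $1+1/(3h)$.

**Proof of the space bounds.** The key sketch takes $\Lambda n^{o(1)}$ bits, so it remains to count the stored queries.

In Setting A we have $t(g)=n^{o(1)}$. Hence $h\to\infty$, and both $n^{1/h}$ and $\alpha$ are $n^{o(1)}$. If $B^2\le d$ there is one cell. Otherwise $\ell=d=o(\log n)$, and there are at most $\Lambda^2n^{o(1)}$ cells. The total is
$$k\epsilon^{-1}\Lambda^2n^{o(1)}\le k\epsilon^{-d/(d+2)}\Lambda^2\,n^{6/(d+2)+o(1)}.$$

In Setting B there are at most $\Lambda^2n^{\gamma d+o(1)}$ cells. Each stores $k(\eta^{-d/2}+\eta/\epsilon)\,\mathrm{polylog}(n)$ points, and $\eta^{-d/2}=\eta/\epsilon=\epsilon^{-d/(d+2)}$.

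Now fix any $\gamma'>0$. Use Setting A when $d\ge6/\gamma'$, and Setting B with $\gamma=\gamma'/d$ otherwise. The overhead is $n^{\gamma'+o(1)}$ in both cases, which gives the bound of Part 1.

In Setting C there are at most $\Lambda^2(\log n)^{O(d)}$ cells, each storing $k(\log n)^{O(d)}$ points. The hypothesis on $d$ makes $(\log n)^{O(d)}=n^{o(1)}$.

**Proof of the error bounds.** Let $\widetilde y_i$ be the value at $q_i$ of the approximant that Lemma 3.2 provides on its cell. This is $f/Z$ in Setting A and $f$ in Settings B and C. Let $\widehat y_i=\widehat y(q_i)$ for all $i\in[n]$. Both vectors are within distance $\sqrt n\,\xi$ of $y$.

By Lemma 3.8, the stored points guard $f$ in each cell. Dividing by $Z$ worsens the factor by at most $e^{6\ell}$. We also have
$$(1+\eta/(2h))^h\le1+\eta,\qquad(1+1/(2h))^h\le2,\qquad(1+1/(3h))^h\le\sqrt2.$$
Taking the union over cells, $S$ and $\widetilde y$ satisfy the hypothesis of Part 1, 2 or 3 of Lemma 3.9 in Setting A, B or C, respectively.

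Let $m\in\{k,2k\}$ be the output sparsity and $T$ the output column. Then
$$\begin{aligned}|T-y|&\le\mathrm{err}_{m,S}(\widehat y)+\sqrt n\,\xi\\&\le\mathrm{err}_{m,S}(\widetilde y)+3\sqrt n\,\xi\\&\le(1+\epsilon)\,\mathrm{tail}_k(\widetilde y)+3\sqrt n\,\xi\\&\le(1+\epsilon)\,\mathrm{tail}_k(y)+\delta.\end{aligned}$$
The first step holds because $T$ attains $\mathrm{err}_{m,S}(\widehat y)$. The third step is Lemma 3.9. The other two use the Lipschitz property and $\delta=5\sqrt n\,\xi$.

**Proof of Part 2.** Build the key sketch in the first pass. In the second pass, compute each $\widehat y_i$ and retain the $k$ largest in magnitude. The error is at most $\mathrm{tail}_k(y)+2\sqrt n\,\xi$. ∎

### 4.1 Lower Bounds

Only the first column of $V$ will be nonzero. We describe the instances with real entries. Rounding toward zero to a suitable $O(\log n)$ bits moves the output column by at most $\delta/3$. So a correct output satisfies the guarantee for the unrounded instance with $2\delta$ in place of $\delta$.

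**Lemma 4.2** (Packing). *For each integer $M\ge1$ there is a set $X_M\subseteq[\frac12,\frac32]^d\cap(\mathbf 1+\frac1{2M}\mathbb Z^d)$ such that*

- *the coordinates of every point sum to $d$;*
- *distinct points are at $\ell_1$ distance at least $d/(2M)$;*
- *$|X_M|\ge2^{-O(d)}(M+1)^{d-1}$.*

*We also put $X_0=\{\mathbf 1\}$.*

*Proof.* The coordinate sum of a uniform point of $\{-M,\dots,M\}^d$ is symmetric and unimodal. So it vanishes on at least $(2M+1)^d/(2Md+1)\ge(2M+1)^{d-1}/d$ points. An $\ell_1$ ball of radius $d$ around a lattice point contains at most $2^d\binom{2d}d\le8^d$ lattice points. Select points greedily, scale by $1/(2M)$ and translate by $\mathbf 1$. ∎

For the next two lemmas, assume only that $2^d\le n/30$ and $B^2\ge1/2$. Rescale so that queries lie in $[-1,1]^d$, keys lie in $[-\rho,\rho]^d$, and scores are plain inner products.

Fix an integer $J\ge1$ and let $X=X_{\lfloor\rho/120\rfloor}$, so that $|X|\ge2^{-O(d)}\Lambda^2$. A *site* is a point $q=\sigma(x+z)$ with
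$$x\in X,\qquad\sigma=\frac13+\frac{j_0}{6J},\qquad z=\frac{1}{4d^2\rho J}\Big(j_1,\dots,j_{d-1},-\sum_{a=1}^{d-1}j_a\Big),$$
where $j_0,\dots,j_{d-1}\in\{0,\dots,J-1\}$. There are $|X|J^d$ sites.

We have $\|z\|_\infty\le1/2$, and any two such offsets satisfy $\|z-z'\|_1\le1/\rho$. Thus $p=x+z$ lies in $[0,2]^d$ and has coordinate sum $d$, and every site is an admissible query. Let $w$ be the largest multiple of $2^d$ not exceeding $n/5$, so that $w\ge n/6$.

**Lemma 4.3** (Late keys can single out any site). *Let $\Gamma=10^{-4}d^{-4}J^{-2}$. For every site $q^*$ there are $3w$ admissible key–value pairs with the following property. Together with $n-3w$ pairs $(0,0)$, they define a function $F=1000\,y$ such that*

- *Part 1. $F(0)=0$ and $F(q^*)=1$;*
- *Part 2. $0\le F(q)\le1-\Gamma$ at every other site;*
- *Part 3. the sum of $F(q)^2$ over all other sites is at most $J^d-1+10^{-4}J^d$.*

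*Proof.* Write $q^*=\sigma^*p^*$ with $p^*=x^*+z^*$. Put
$$\nu=\frac nw-1\in[4,5],\qquad\lambda=\frac{\nu+1}{\cosh(\sigma^*/2)-1}\in[8,432].$$
Use the following pairs.

| Key | Copies | $1000\times$ value |
|---|---|---|
| $\frac\rho2\big(\omega-\frac{\langle\omega,p^*\rangle}{d}\mathbf 1\big)$ for $\omega\in\{\pm1\}^d$ | $w/2^d$ each | $0$ |
| $\pm\mathbf 1/(2d)$ | $w/2$ each | $1-\lambda e^{\mp\sigma^*/2}$ |
| $0$ | $w$ | $\nu+\lambda$ |

The keys are admissible because $|\langle\omega,p^*\rangle|\le d$ and $\rho\ge1/(2d)$. All values lie in $[-1,1]$.

Let $q=\sigma p$, where $p$ has coordinate sum $d$. A key in the first row has score $\frac{\rho\sigma}2\langle\omega,p-p^*\rangle$, and the keys in the second row have scores $\pm\sigma/2$. Dividing numerator and denominator by $w$ gives
$$F(q)=\frac{D_0-E}{D_0+G-1},$$
where
$$D_0=\nu+\cosh\frac\sigma2,\qquad E=\lambda\Big(\cosh\frac{\sigma-\sigma^*}2-1\Big),\qquad G=\prod_{a=1}^d\cosh\frac{\rho\sigma(p_a-p_a^*)}2.$$

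**Proof of Part 1.** At $\sigma=0$ we have $E=\nu+1=D_0$. At $q^*$ we have $E=0$ and $G=1$.

**Proof of Parts 2 and 3.** At a site, $\sigma\ge1/3$ and $|\sigma-\sigma^*|\le\sigma^*$. Therefore
$$(\sigma-\sigma^*)^2\le E\le D_0\le7,\qquad G\ge\max\Big\{1+\frac{\rho^2|p-p^*|^2}{72},\ 2^{-d}e^{\rho\|p-p^*\|_1/6}\Big\}.$$
It follows that $0\le F\le7/G$ and $1-F\ge\frac18\min\{1,E+G-1\}$.

First consider the $J^d-1$ other sites with $x=x^*$. For each of them, either $|\sigma-\sigma^*|\ge1/(6J)$ or $\rho|p-p^*|\ge1/(4d^2J)$. So $E+G-1\ge1/(1152\,d^4J^2)$, which gives $F\le1-\Gamma$.

Next suppose $x\ne x^*$. With $M=\lfloor\rho/120\rfloor$, we have $x-x^*=\mathbf j/(2M)$ for an integer vector with $\|\mathbf j\|_1\ge d$. Hence $\rho\|p-p^*\|_1/6\ge10\|\mathbf j\|_1-1$. For each fixed $(\sigma,z)$,
$$\sum_{x\ne x^*}F^2\le49e^2\,4^de^{-19d}\sum_{\mathbf j\in\mathbb Z^d}e^{-\|\mathbf j\|_1}\le49e^2(12e^{-19})^d\le10^{-4}.$$
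In particular $F\le0.01$ at these sites. Summing over the $J^d$ choices of $(\sigma,z)$ completes both parts. ∎

**Lemma 4.4.** *Suppose that $2^d\le n/30$, $B^2\ge1/2$ and $\epsilon\le1$.*

- *Part 1. Every one-pass algorithm needs $2^{-O(d)}\min\{n,k\Lambda^2\}$ bits, whatever its output sparsity.*
- *Part 2. With $k$-sparse output and $\epsilon>0$, it needs $2^{-O(d)}\min\{n,k\epsilon^{-d/(d+2)}\Lambda^2\}$ bits.*

*Proof.* We reduce from Index. Put $k'=\min\{k,\lfloor n/6\rfloor\}$, and select $N=\min\{|X|J^d,\lfloor n/(6k')\rfloor\}$ sites. Alice holds $k'$ bits for each selected site. In total she holds
$$k'N=\Omega(\min\{n,\ k|X|J^d\})$$
bits.

Alice supplies the first $n-3w\ge n/3$ tokens, all with zero keys and values. Each bit has its own pair of rows. The bit determines which of the two rows receives its site as the query. All her other queries are zero. She runs the algorithm on these tokens and sends its memory to Bob.

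Bob's index belongs to some site $q^*$. He appends the pairs of Lemma 4.3, with zero queries, and completes the run. Let $u$ and $T'$ be the true and reported columns multiplied by $1000$, and let $\tau=\mathrm{tail}_k(u)$. With probability at least $2/3$,
$$|T'-u|\le(1+\epsilon)\tau+2000\delta.\tag6$$

In each of the $k'$ pairs of rows belonging to $q^*$, the vector $u$ equals $1$ on the row Alice chose and $0$ on the other. Bob guesses the row where $|T'|$ is larger. We show that under (6), at most a $0.02$ fraction of these guesses are wrong. His index is uniform among them and does not otherwise affect the run. So he succeeds with probability at least $\frac23\cdot0.98>0.65$, and Lemma 3.10 applies.

**Proof of Part 1.** Take $J=1$. Lemma 4.3 gives $\tau\le0.01\sqrt{k'}$, so $|T'-u|\le0.03\sqrt{k'}$. Each wrong guess contributes at least $1/2$ to $|T'-u|^2$. Hence fewer than $0.002k'$ guesses are wrong.

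**Proof of Part 2.** Let $J$ be the largest integer with
$$J^d\le n\quad\text{and}\quad\epsilon J^{d+2}\le10^{-7}d^{-4}.$$
If $J<2$ or $k>n/6$, the claim follows from Part 1. Otherwise $k'=k$ and $J^d\ge2^{-O(d)}\min\{n,\epsilon^{-d/(d+2)}\}$, so Alice holds the required number of bits.

Suppose the support of $T'$ misses $j$ of the $k$ rows with $u_i=1$. It then contains at most $j$ other rows, and each of those has $u_i^2\le1-\Gamma$. Since $|u|^2=k+\tau^2$, we get
$$|T'-u|^2\ge\tau^2+j\Gamma.$$
On the other hand, $\tau^2\le\min\{n,2kJ^d\}$ by Lemma 4.3. So (6) gives
$$|T'-u|^2\le\tau^2+6\epsilon kJ^d+O(\delta\sqrt n)\le\tau^2+0.006\,k\Gamma+o(\Gamma).$$
The last step uses the choice of $J$, together with $\delta\le n^{-3}$ and $\Gamma\ge10^{-4}d^{-4}n^{-2}$. Thus $j\le0.01k$.

A guess can be wrong only if the chosen row is outside the support or its partner is inside it. This happens for at most $2j\le0.02k$ pairs. ∎

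**Theorem 4.5** (Lower bounds in Theorem 1.3). *Assume (1). Randomized algorithms for Definition 1.2 need the following space.*

- *Part 1. With one pass and $\epsilon>0$, $\min\{n,k\epsilon^{-d/(d+2)}\Lambda^2\}\,n^{-o(1)}$ bits.*
- *Part 2. With $n^{o(1)}$ passes and any output sparsity, $\min\{n,k+\Lambda\}\,n^{-o(1)}$ bits.*
- *Part 3. With one pass and any output sparsity, $\min\{n,k\Lambda^2\}\,n^{-o(1)}$ bits.*

*Proof.* **Reduction of the dimension.** For $d'\le d$, repeat each of $d'$ coordinates $\lfloor d/d'\rfloor$ times and pad with zeros. This simulates dimension $d'$ with an entry bound $B'$ satisfying $B'^2=B^2\lfloor d/d'\rfloor d'/d\ge B^2/2$.

Take $d'=\min\{d,\lceil B^2+\sqrt{\log n}\rceil\}=o(\log n)$. If $d'<d$, then $B^2=o(\log n)$, so $\Lambda^2\le e^{B^2}=n^{o(1)}$. In that case also $d'\ge\sqrt{\log n}$, so $\min\{n,k\epsilon^{-d'/(d'+2)}\}\ge\min\{n,k/\epsilon\}\,n^{-o(1)}$. We may therefore assume $d=o(\log n)$ and $B^2\ge1/2$.

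**Proof of Parts 1 and 3.** These follow from Lemma 4.4, since $2^{O(d)}=n^{o(1)}$.

**Proof of Part 2.** Use the instance from Part 1 of Lemma 4.4 with a single selected site. Bob's tokens are then fixed, so Alice can run all the passes herself and send the final memory. This gives the bound $\Omega(k)$.

For the term $\Lambda$, return to the normalization of Section 3. Put $M=\lfloor B/(10\sqrt L)\rfloor$. Then
$$|X_M|\ge2^{-O(d)}(d/L)^{d/2}\Lambda=\Lambda n^{-o(1)}.$$
There is nothing more to prove unless $|X_M|\ge2$. For $x\in X_M$ let $p_x=2Bx/(3|x|)$. Since $|x|\ge\sqrt d$, its entries are at most $B/\sqrt d$, so it is admissible as a key and as a query.

Distinct points $x,x'\in X_M$ have norm at most $\frac32\sqrt d$ and satisfy $|x-x'|\ge\sqrt d/(2M)$. The line through them is at distance at least $\sqrt d$ from the origin. Computing the area of the triangle $0,x,x'$ in two ways shows that the sine of their angle is at least $2/(9M)$. Hence $|p_x-p_{x'}|\ge B/(7M)$, and
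$$\langle p_x,p_x\rangle-\langle p_x,p_{x'}\rangle=\tfrac12|p_x-p_{x'}|^2\ge L.\tag7$$

Choose $p_0,\dots,p_m$ among these points, with $m=\min\{|X_M|-1,\lfloor n/3\rfloor\}$. Given a Disjointness instance $I,I'\subseteq[m]$, form the following (query, key, value) tokens.

- Alice supplies $(p_0,\ p_i,\ \mathbf 1[i\in I])$ for every $i\in[m]$.
- Bob supplies $(p_i,p_0,0)$ for every $i\in I'$, and pads the stream with $(p_0,p_0,0)$.

By (7), the output column is within distance $o(1)$ of zero if the sets are disjoint. Otherwise it is within $o(1)$ of a standard basis vector. Its tail is $o(1)$ in both cases, so the norm of the reported column decides Disjointness. Each pass costs two messages, and Lemma 3.10 gives the bound $m\,n^{-o(1)}$. ∎

### 4.2 A General Result

The same arguments settle cross-attention, where $Q$ and $(K,V)$ arrive as separate streams. They also show that one pass needs polynomial space outside regime (1).

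**Corollary 4.6.** *The following statements hold.*

- *Part 1. Assume (1). Up to factors $n^{o(1)}$, one-pass cross-attention has space complexity $\min\{n,k+\Lambda\}$ if $(K,V)$ arrives first. If $Q$ arrives first, it has space complexity $\min\{n,k\epsilon^{-d/(d+2)}\Lambda^2\}$.*
- *Part 2. If $\min\{d,B^2\}=\Omega(\log n)$, then one-pass self-attention needs $n^{\Omega(1)}$ bits, even for $k=\epsilon=1$.*

*Proof.* **Proof of Part 1.** Algorithm 1 processes queries and key–value pairs independently, so it works in either order. The two-pass algorithm reads only $(K,V)$ in its first pass and only $Q$ in its second.

For the lower bounds, note that in Lemma 4.4 Alice knows all of $Q$ and Bob knows all of $(K,V)$. In the Disjointness instance, Alice knows all of $(K,V)$ and Bob knows all of $Q$. The $\Omega(k)$ argument does not depend on the order.

**Proof of Part 2.** Suppose $\min\{d,B^2\}\ge c\log n$. Reduce the dimension to $d'=\lfloor c'\log n\rfloor$ as in Theorem 4.5. Lemma 4.4 gives the bound $2^{-O(d')}\min\{n,(c/(2c'))^{d'-1}\}$. This is $n^{\Omega(1)}$ when $c'$ is a small enough constant. ∎

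## 5 Conclusion

Throughout regime (1), we have determined the space needed for sparse approximation of self-attention, up to factors $n^{o(1)}$. Reading the queries before the keys turns $\Lambda$ into $\Lambda^2$ and makes the dependence on $k$ multiplicative. For exactly $k$-sparse output it also adds a factor $\epsilon^{-d/(d+2)}$.

Two questions remain open. We do not know the exact exponents when $d$ and $B^2$ are both $\Theta(\log n)$. Also, our self-attention lower bounds choose a token's query, key and value independently. They do not cover models that tie these together, for example through $d\times d$ weight matrices, although the upper bounds still apply there.

## References

[AHV04] P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM*, 2004.

[AHY08] P. K. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 2008.

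[AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[ALSY23] R. Addanki, C. Li, Z. Song, C. Yang. One pass streaming algorithm for super long token attention approximation in sublinear space. arXiv:2311.14652.

[AP21] J. M. Altschuler, P. A. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755.

[AS23] J. Alman, Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

[ATS+24] S. Arora et al. Just read twice: closing the recall gap for recurrent language models. Preprint, 2024.

[BBCL12] T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 2012.

[BN21] G. Binyamini, D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*, 2021.

[BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

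[CFI+26a] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205.

[CFI+26b] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Attention under bounded key-query similarity: space complexity and transformer anisotropy. arXiv:2610.35020.

[Dud74] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[GHS+26] S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. 2026.

[Gro87] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.

[HC26] Z. Huang, G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055.

[HO25] T. Haris, K. Onak. Compression barriers for autoregressive transformers. *COLT*, 2025.

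[KBKW24] R. Kannan, C. Bhattacharyya, P. Kacham, D. P. Woodruff. LevAttention: time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462.

[KNR99] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[KSH+25] E. Kochetkova, K. Sheth, I. Han, A. Zandieh, M. Kapralov. Streaming attention approximation via discrepancy theory. arXiv:2502.07861.

[LAK26] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602.

[NS19] V. Nakos, Z. Song. Stronger L2/L2 compressed sensing; without iterating. *STOC*, 2019.

[PW11] E. Price, D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[Raz92] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[WY23] D. P. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. arXiv:2304.09217.

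[Yom87] Y. Yomdin. $C^k$-resolution of semialgebraic mappings. *Israel J. Math.*, 1987.
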